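# Can Matrices with Graph Side Information Be Learned Online in Subpolynomial Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

Online matrix completion becomes statistically easier when graphs indicate which rows and columns are similar. If a sign matrix with $n$ rows and columns has an embedding of margin $\gamma$ and graph complexity $\mathcal D$, matrix exponentiated gradient makes $\tilde O(\mathcal D/\gamma^2)$ mistakes (Herbster et al., 2020). It needs polynomial time per round, however, and the known fast alternative, even for similarity prediction, squares the complexity term (Gentile et al., 2013). We show that this tradeoff disappears up to subpolynomial factors. For arbitrary connected weighted graphs, our learner makes $n^{o(1)}\mathcal D/\gamma^2$ mistakes in $n^{o(1)}/\gamma^2$ worst-case time per round, against an adaptive adversary who sees its memory. For any constant $c>0$, it can instead make $\tilde O(\mathcal D/\gamma^2)$ mistakes in time $n^c/\gamma^2$. The result follows from a general learner for sparse linear measurements of a matrix and a spectral reduction from graphs to shallow trees. We also prove that a polynomial dependence of the running time on $1/\gamma$ is necessary under the online matrix-vector conjecture.

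## 1 Introduction

Many prediction tasks concern pairs: whether a user likes an item, or whether two members of a network belong to the same community. In online matrix completion the pairs arrive one at a time, in an order chosen by an adversary. Algorithms based on matrix exponentiated gradient (MEG; Tsuda et al., 2005; Arora and Kale, 2007) have near-optimal regret for several comparator classes (Hazan et al., 2012). They make $\tilde O(n/\gamma^2)$ mistakes on matrices of margin $\gamma$ (Herbster et al., 2016).

A bound proportional to $n$ is unsatisfactory when most rows are seen only a few times, and side information can remove it. Herbster et al. (2020) replaced $n$ by a quasi-dimension $\mathcal D$, which is small when the row and column embeddings vary slowly over given graphs. For deciding whether two vertices of a graph share a class, Gentile et al. (2013) showed that Matrix Winnow makes $\tilde O(\varphi)$ mistakes, where $\varphi$ is the resistance-weighted size of the cut between the classes.

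These algorithms exponentiate a matrix at every update, which takes cubic time. Polynomial approximation and sketching avoid the eigendecomposition (Arora and Kale, 2007; Allen-Zhu and Li, 2017; Carmon et al., 2019), but each round still multiplies by the sum of all earlier updates. A recent online PCA algorithm needs only one matrix-vector product per round (arXiv:2612.21107), but it concerns trace-one comparators and oblivious gains. Gentile et al. (2013) reached polylogarithmic time with a matrix Perceptron, at the price of $\tilde O(\varphi^2)$ mistakes. To our knowledge, it has remained open whether the linear dependence on $\varphi$ or $\mathcal D$ is compatible with subpolynomial time per round.

We show that it is, up to a factor $n^{o(1)}$. The main observation is that the embeddings behind MEG need not be kept up to date. A model linearized at stale embeddings pays for the growth of the MEG potential as long as the accumulated update, multiplied by the step size, has spectral norm at most one. A second such model, refreshed more often and on less data, enforces this condition, and the construction can be iterated. Our contributions are the following.

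- We give a learner for arbitrary sparse linear measurements of a matrix. Its regret scales with the size of the comparator's factorization, which can be far smaller than $n$. Its time per round is the sparsity of a measurement times $n^{o(1)}/\epsilon^2$, where $\epsilon$ is the accuracy.
- We show that smoothness on any weighted graph implies smoothness on a tree of logarithmic depth. This yields the mistake and regret bounds of Herbster et al. (2020) for graph side information, and the Matrix Winnow bound of Gentile et al. (2013), with subpolynomial overhead in both mistakes and time.
- Under the online matrix-vector conjecture, we show that the factor $\gamma^{-2}$ in the running time cannot be replaced by $\gamma^{-(1-c)}$ for any $c>0$.

Table 1 places these results next to the closest earlier ones.

**Table 1.** Realizable mistake bounds and time per round after preprocessing. Here $c>0$ is any constant, and logarithms of the horizon and confidence are omitted.

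| | Problem | Mistakes | Time per round |
|---|---|---|---|
| Herbster et al. (2020) | Completion | $\tilde O(\mathcal D/\gamma^2)$ | $O(n^3)$ |
| **This paper** | Completion | $\tilde O(\mathcal D/\gamma^2)$ | $n^c/\gamma^2$ |
| **This paper** | Completion | $n^{o(1)}\mathcal D/\gamma^2$ | $n^{o(1)}/\gamma^2$ |
| Gentile et al. (2013), Winnow | Similarity | $\tilde O(\varphi)$ | $O(n^3)$ |
| Gentile et al. (2013), Perceptron | Similarity | $\tilde O(\varphi^2)$ | $\mathrm{polylog}(n)$ |
| **This paper** | Similarity | $\tilde O(\varphi)$ | $n^c$ |
| **This paper** | Similarity | $n^{o(1)}\varphi$ | $n^{o(1)}$ |

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\mathrm{tr}(A^\top B)$. The *load* of a symmetric matrix $G$ is the diagonal matrix $\Lambda(G)$ with $\Lambda(G)_{uu}=\sum_v|G_{uv}|$. For $X\succeq0$ we set $|a|_X=\sum_u|a_u|\sqrt{X_{uu}}$, so that $\|X^{1/2}a\|\le|a|_X$. The map $\mathrm{clip}$ projects onto $[-1,1]$, and $\tilde O$ hides powers of $\log n$.

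## 2 Preliminaries on online matrix learning

This section describes the protocol and the algorithm.

**Protocol.** There are $n_1$ rows and $n_2$ columns, with $n=n_1+n_2\ge8$. In round $t$ the adversary lists the nonzero entries of a matrix $Z_t\in\mathbb R^{n_1\times n_2}$. The learner predicts $\hat y_t\in[-1,1]$ and receives a feedback $\sigma_t\in\{-1,0,1\}$, which plays the role of a negative loss derivative. The adversary may see the learner's memory and past random draws. Our upper bounds count real arithmetic operations, memory accesses and random draws at unit cost.

**Parameters.** Fix $\epsilon,\delta\in(0,1]$, let $\lambda=\log(n/\epsilon)$, and choose an integer number of levels $h\in[1,\lambda]$. For a large absolute constant $C_0$, define

$$
\kappa=C_0\lambda^2,\quad \Delta=(61\kappa^h/\epsilon)^2,\quad \theta=\Delta^{-1/2},\quad \eta_l=\frac{\theta}{24\,\kappa^{l-1}}\quad(1\le l\le h),
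$$

$$
H=\lceil n\Delta\rceil,\qquad b=\lceil H^{1/h}\rceil,\qquad N=n+2H .
$$

**Epochs and copies.** Only some rounds produce an update. The algorithm restarts after every $H$ updates, and we call each such period an *epoch*. It works with $N$ coordinates: one initial copy of each row and column, $H$ spare row copies, and $H$ spare column copies. When the total load of a copy exceeds $\Delta-1$, an unused spare copy takes its place.

**Blocks and tracks.** For $0\le l\le h$, the updates of an epoch are divided into consecutive *level-$l$ blocks* of length $b^l$. For $l\ge1$, the level-$(l-1)$ blocks inside a level-$l$ block are its *segments*. The odd-numbered segments form one *level-$l$ track* and the even-numbered segments form another. The matrix of a level-$l$ track $\mathcal T$ is

$$
M_{\mathcal T}=\eta_l\sum_{G}\big(G-\theta\Lambda(G)\big),
$$

where the sum runs over the updates that $\mathcal T$ has received so far.

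**Sketches.** Each segment has a sketch $U=d^{-1/2}\psi(M/2)\,\Xi$. Here $M$ is the matrix of its track when the segment begins, $\psi$ is the Taylor polynomial of $\exp$ of degree $\lceil C_1\kappa\rceil$, and $\Xi\in\mathbb R^{N\times d}$ is a fresh standard Gaussian matrix. In epoch $r$ we take $d=\lceil C_1\Delta\log(rN/\delta)\rceil$, where $C_1$ is a large absolute constant. Because tracks alternate, $M$ is known one segment in advance, and $U$ is computed in the background.

> **Algorithm 1: Multilevel linearized MEG (round $t$)**
>
> Level $l$ holds the sketch $U_l$ of its current segment and a matrix $V_l$.
>
> 1. Form the symmetric $N\times N$ matrix $F_t$ by placing $(Z_t)_{ij}$ at positions $(u,v)$ and $(v,u)$, where $u$ and $v$ are the current copies of row $i$ and column $j$.
> 2. Compute $s_t=(hHN)^{-1}\sum_{l=1}^h\eta_l\langle V_l,F_tU_l\rangle$ and predict $\hat y_t=\mathrm{clip}(s_t)$.
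> 3. Receive $\sigma_t$. If $\sigma_t=0$ or $\sigma_ts_t>1$, end the round.
> 4. Otherwise make the update $G=\sigma_tF_t$. Set $V_l\leftarrow V_l+8\eta_lGU_l$ for all $l$, replace full copies, and advance the background computations.
> 5. Whenever a segment begins at level $l$, load its sketch into $U_l$ and set $V_l=U_l$.

Several ingredients are standard. Sketching a matrix exponential is due to Arora and Kale (2007), geometric rebuilding to Bentley and Saxe (1980), and alternating learners to hide a delay to Weinberger and Ordentlich (2002). Step 3 is a form of the constraint reduction of Cutkosky and Orabona (2018).

## 3 Main theory

We first treat general measurements, and then turn to graph side information and to the lower bound.

**Assumption 3.1.** Each $Z_t$ has at most $k$ nonzero entries and satisfies $\sum_{i,j}|(Z_t)_{ij}|\le1$.

**Definition 3.2.** The class $\mathcal W(\tau)$ consists of the matrices $PQ^\top$, of any rank, such that all rows of $P$ and $Q$ have norm at most one and $\|P\|_F^2+\|Q\|_F^2\le\tau$.

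Up to scaling and constants, these are the decomposable matrices of Hazan et al. (2012).

### 3.1 Sparse measurements

**Theorem 3.3.** *Under Assumption 3.1, there is $K=\lambda^{O(h)}$ such that, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$
\sum_{t=1}^T\sigma_t\big(\langle W,Z_t\rangle-\hat y_t\big)\le\epsilon\sum_{t=1}^T|\sigma_t|+\frac{K\tau}{\epsilon}
$$

*simultaneously for all $T$, all $\tau\ge1$ and all $W\in\mathcal W(\tau)$. Round $t$ takes time at most $Kk\,\epsilon^{-2}(n/\epsilon^2)^{1/h}\log(2t/\delta)$.*

For constant $h$, this is a MEG-type bound with polylogarithmic overhead. For $h=\lceil\sqrt{\lambda/\log\lambda}\rceil$, both $K$ and $(n/\epsilon^2)^{1/h}$ are $\exp(O(\sqrt{\lambda\log\lambda}))=(n/\epsilon)^{o(1)}$.

Two features of the theorem are needed for side information. A measurement may combine several entries, and the additive term depends on $\tau$ rather than $n$. The algorithm does not need to know $\tau$.

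### 3.2 Graph side information

Let $\mathcal G_1$ and $\mathcal G_2$ be connected graphs with positive edge weights on the rows and on the columns. Denote their effective resistance diameters by $R_1$ and $R_2$. An *embedding* $(p,q)$ assigns vectors $p_i$ and $q_j$ in a Euclidean unit ball to the rows and columns. Its complexity is

$$
\mathcal D(p,q)=1+R_1\sum_{\{u,v\}\in\mathcal G_1}w_{uv}\|p_u-p_v\|^2+R_2\sum_{\{u,v\}\in\mathcal G_2}w_{uv}\|q_u-q_v\|^2 .
$$

In round $t$ the learner receives a pair $(i_t,j_t)$, predicts a sign, and then sees the label $y_t\in\{-1,1\}$.

**Theorem 3.4.** *Let $\gamma\in[1/n,1]$, and let $h\in[1,\log n]$ be an integer. There are $K=(\log n)^{O(h)}$ and a learner with $O(n^3)$ expected preprocessing time for which the following holds. With probability at least $1-\delta$, for all $T$ and all embeddings $(p,q)$, the number of mistakes in the first $T$ rounds is at most*

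$$
2\sum_{t=1}^T\Big(1-\frac{y_t\langle p_{i_t},q_{j_t}\rangle}{\gamma}\Big)_++\frac{K\,\mathcal D(p,q)}{\gamma^2}.
$$

*Round $t$ takes time at most $K\gamma^{-2}n^{3/h}\log(2t/\delta)$.*

The sum vanishes when the embedding has margin $\gamma$. A large constant $h$ and the choice $h=\lceil\sqrt{\log n/\log\log n}\rceil$ give the two completion entries of Table 1. The preprocessing costs as much as a constant number of eigendecompositions, and the time per round does not grow with $\mathcal D$.

### 3.3 Dependence on the margin

The online matrix-vector (OMv) conjecture of Henzinger et al. (2015) concerns a Boolean $\nu\times\nu$ matrix and $\nu$ vectors, where each product must be output before the next vector arrives. It asserts that no word-RAM algorithm with error probability at most $1/3$ does this in total time $\nu^{3-\Omega(1)}$.

**Theorem 3.5.** *Assume the OMv conjecture, and fix $c\in(0,1)$ and $C\ge1$. No word-RAM learner without side information has both of the following properties for all $n$ and $\gamma$.*

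1. *It makes at most $n^{2-c}\gamma^{-C}$ expected mistakes on every fixed sequence that has an embedding of margin $\gamma$.*
2. *It uses $O(n^C)$ preprocessing time and $n^{o(1)}\gamma^{-(1-c)}$ time per round.*

On unweighted star graphs every embedding has $\mathcal D=O(n)$. The lower bound therefore applies to the setting of Theorem 3.4, even if many more mistakes are allowed.

## 4 Discussion on the comparator class

We now relate $\mathcal D$ to the measures used in earlier work and consider other losses. Throughout, $h$ is as in Theorem 3.4 and $K=(\log n)^{O(h)}$.

### 4.1 Quasi-dimension

Herbster et al. (2020) use factors $P,Q$ with unit rows, and represent a graph with Laplacian $\mathsf L$ by a matrix $J=\mathsf L+a\mathbf 1\mathbf 1^\top$ with $a>0$. Their quasi-dimension is $r_J\,\mathrm{tr}(P^\top JP)$ plus the corresponding column term, where $r_J=\max_i(J^{-1})_{ii}$.

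The resistance between $u$ and $v$ is $(e_u-e_v)^\top J^{-1}(e_u-e_v)\le4r_J$. Moreover $J\succeq\mathsf L$, and Cauchy–Schwarz gives $r_J\,\mathrm{tr}(P^\top JP)\ge\|p_1\|^2=1$. Hence $\mathcal D$ is at most five times their quasi-dimension. Their algorithm also accepts kernels that do not come from graphs, which Theorem 3.4 does not cover.

### 4.2 Similarity prediction

Here the rows and the columns are both the vertices of one connected graph. The vertices are partitioned into any number of classes, and $y_t=1$ exactly when $i_t$ and $j_t$ share a class. Let $\varphi=\sum_e w_eR_{\mathrm{eff}}(e)$, summed over the edges between different classes.

**Proposition 4.1.** *There is a learner with time $Kn^{3/h}\log(2t/\delta)$ in round $t$ such that, for every fixed partition, with probability at least $1-\delta$ it makes at most $K(1+\Psi)$ mistakes in total. Here $\Psi$ depends only on the partition and the random preprocessing, and $\mathbb E\Psi=\varphi$.*

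Up to subpolynomial factors, this combines the mistake bound of Matrix Winnow with the speed of the Perceptron in Gentile et al. (2013).

### 4.3 Noisy labels

Let $\ell(z)=\log(1+e^{-z})$, and write $f_t=\langle p_{i_t},q_{j_t}\rangle$.

**Proposition 4.2.** *Let $\beta\ge1$ and $\beta/n\le\epsilon\le1/2$, and fix $T$. Each of the following guarantees is achieved by real predictions $z_t$ computed in time $K(\beta/\epsilon)^2n^{3/h}\log(2T/\delta)$ per round.*

*(a) The predictions lie in $[-1,1]$ and, with probability at least $1-\delta$, every embedding with $|\beta f_t|\le1$ for all $t$ satisfies*

$$
\sum_{t=1}^T|y_t-z_t|\le\sum_{t=1}^T|y_t-\beta f_t|+\epsilon T+K\beta^2\mathcal D(p,q)/\epsilon .
$$

*(b) Every fixed embedding satisfies*

$$
\mathbb E\sum_{t=1}^T\ell(y_tz_t)\le(1+2\epsilon)\,\mathbb E\sum_{t=1}^T\ell(y_t\beta f_t)+K\beta^2\mathcal D(p,q)/\epsilon .
$$

Balancing the last two terms in (a) gives regret $2\beta\sqrt{K\mathcal DT}$, which is the regret bound of Herbster et al. (2020) with $K$ in place of $O(\log n)$. In (b) the accuracy enters as a factor on the comparator's loss. A constant $\epsilon$ therefore suffices however small that loss is.

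## 5 Proof sketch of the main theory

This section presents the lemma behind Theorem 3.3 and explains how the levels interact. Complete proofs are in the appendices.

### 5.1 A key technical lemma

Let $\rho=\theta/12$. We call $U$ *accurate* for $X\succeq0$ if

$$
\big|\,\|U^\top a\|-\|X^{1/2}a\|\,\big|\le\rho\,|a|_X\qquad\text{for all }a\in\mathbb R^N. \tag{1}
$$

Since (1) holds for all $a$, it remains valid when the adversary knows $U$.

**Lemma 5.1.** *Let $M$ be symmetric, let $U$ be accurate for $\exp(M)$, and let $0<\eta\le\theta/24$. Let $G_1,\dots,G_j$ be symmetric matrices with zero diagonal and $\Lambda(G_i)\preceq I$. Put $B_i=G_1+\dots+G_i$ and $E=\sum_{i\le j}\Lambda(G_i)$. If $E\preceq\Delta I$ and $\eta\|B_j\|\le1$, then*

$$
\mathrm{tr}\exp\big(M+\eta(B_j-\theta E)\big)-\mathrm{tr}\exp(M)\le\sum_{i=1}^j\eta\,\langle U+8\eta B_{i-1}U,\;G_iU\rangle .
$$

The right-hand side is the gain of the linearized model in Algorithm 1. No error term grows with the length $j$ of the segment. All sketching and linearization errors are proportional to $\langle\exp(M),E\rangle$, and the damping term $\theta E$ absorbs them.

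### 5.2 Proof sketch of Theorems 3.3 and 3.4

As in Foster et al. (2018), we show that the learner's cumulative gain dominates a matrix potential. By Lemma 5.1, the gains of each level pay for the potentials $\mathrm{tr}\exp(M_{\mathcal T})$ of its tracks. Step 3 caps the total gain at one per update, so every potential is polynomially bounded.

Taking logarithms, the updates in a level-$l$ block sum to a matrix of norm at most $\kappa/\eta_l=1/\eta_{l+1}$. This is the hypothesis of Lemma 5.1 at level $l+1$, so an induction over time applies to all levels together. At the top level, the sum of all updates has norm $O(\kappa^h\sqrt\Delta)$, which bounds the gain of every comparator.

For Theorem 3.4, we replace each graph by a shallow tree on which smooth functions remain smooth. An embedding vector is the sum of its increments along a path from the root. Each entry of the matrix thus becomes a measurement with $O(\log^2n)$ nonzeros of a comparator with $\tau=O(\mathcal D\log^2n)$.

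## 6 Conclusion

For graph side information, the guarantees of matrix exponentiated gradient can be attained with subpolynomial overhead and $n^{o(1)}/\gamma^2$ time per round. We do not know whether the overhead and the time can be made polylogarithmic in $n$ simultaneously. The optimal exponent of $1/\gamma$, which lies between one and two under the OMv conjecture, also remains open.

## References

- Z. Allen-Zhu and Y. Li. Follow the compressed leader: Faster online learning of eigenvectors and faster MMWU. ICML, 2017.
- S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC, 2007.
- J. Bentley and J. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. J. Algorithms, 1980.
- Y. Carmon, J. Duchi, A. Sidford and K. Tian. A rank-1 sketch for matrix multiplicative weights. COLT, 2019.
- N. Cesa-Bianchi, C. Gentile, F. Vitale and G. Zappella. Random spanning trees and the prediction of weighted graphs. JMLR, 2013.
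- Z. Chen, Y. Cao, D. Zou and Q. Gu. How much over-parameterization is sufficient to learn deep ReLU networks? ICLR, 2021.
- A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
- D. Foster, A. Rakhlin and K. Sridharan. Online learning: Sufficient statistics and the Burkholder method. COLT, 2018.
- R. Freivalds. Probabilistic machines can use less running time. IFIP Congress, 1977.
- C. Gentile, M. Herbster and S. Pasteris. Online similarity prediction of networked data from known and unknown graphs. COLT, 2013.
- E. Hazan, S. Kale and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT, 2012.
- M. Henzinger, S. Krinninger, D. Nanongkai and T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. STOC, 2015.
- M. Herbster, G. Lever and M. Pontil. Online prediction on large diameter graphs. NIPS, 2008.
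- M. Herbster, S. Pasteris and M. Pontil. Mistake bounds for binary matrix completion. NIPS, 2016.
- M. Herbster, S. Pasteris and L. Tse. Online matrix completion with side information. NeurIPS, 2020.
- R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva and D. Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. STOC, 2016.
- C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. Geometric Aspects of Functional Analysis, 2017.
- Nearly optimal online PCA with linear memory. arXiv:2612.21107, 2026.
- D. Spielman and N. Srivastava. Graph sparsification by effective resistances. SIAM J. Comput., 2011.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- K. Tsuda, G. Rätsch and M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. JMLR, 2005.
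- M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. IEEE Trans. Inf. Theory, 2002.

## A Proof of Main Theorems

### A.1 Proof of Theorem 3.3

We need the following property of the sketches, proved in Appendix C.

**Lemma A.1.** *With probability at least $1-\delta$, every sketch whose matrix satisfies $\|M\|\le\kappa$ is accurate for $\exp(M)$.*

*Proof of Theorem 3.3.* We work on the event of Lemma A.1. Let $\kappa_0=\log(hH(H+1)N)$. Since $\log H=O(\lambda+h\log\kappa)$ and $h\le\lambda$, we have $\kappa_0=O(\lambda^2+\lambda\log C_0)$. Thus $2\kappa_0+1\le\kappa$ when $C_0$ is large enough.

Every update $G$ has $\Lambda(G)\preceq I$ and hence $\|G\|\le1$. It adds total load at most one to the row copies and at most one to the column copies. Consequently no copy exceeds load $\Delta$. A replaced copy has load above $\Delta-1\ge\Delta/2$, so $j$ updates replace at most $2j/\Delta$ copies on each side. In particular, the spare copies suffice.

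**All tracks have small norm.** Fix an epoch and index its updates by $i=1,2,\dots$, with feedbacks $\sigma_i$ and scores $s_i$. For a level-$l$ track $\mathcal T$, let $A_{\mathcal T}$ be the sum of its updates so far. We claim that after any number $j\le H$ of updates, every track satisfies

$$
\mathrm{tr}\exp(M_{\mathcal T})-N\le\sum_{i\le j,\ i\in\mathcal T}\eta_l\langle V_l,G_iU_l\rangle, \tag{2}
$$

where $U_l$ and $V_l$ are taken just before update $i$.

We first derive two consequences of (2). Each update belongs to exactly one track per level, so at most $hH$ tracks are nonempty. Summing over them and using $\sigma_is_i\le1$ gives

$$
\sum_{\mathcal T}\big(\mathrm{tr}\exp(M_{\mathcal T})-N\big)\le hHN\sum_{i\le j}\sigma_is_i\le hH^2N .
$$

All the traces are positive. Therefore

$$
\sum_{i\le j}\sigma_is_i\ge-1, \tag{3}
$$

and each trace is at most $e^{\kappa_0}$, so $M_{\mathcal T}\preceq\kappa_0I$. The damping part of $M_{\mathcal T}$ has norm at most $\eta_l\theta\Delta\le1/24$. Flipping the signs of all column coordinates conjugates $A_{\mathcal T}$ to $-A_{\mathcal T}$, so its spectrum is symmetric. It follows that

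$$
\eta_l\|A_{\mathcal T}\|\le\kappa_0+1/24,\qquad\|M_{\mathcal T}\|\le\kappa . \tag{4}
$$

We now prove (2) by induction. It is trivial for $j=0$. Suppose it holds up to time $j$, fix a level $l$, and consider the segment containing update $j+1$. Let $B$ be the sum of the updates of this segment through time $j+1$.

If $l=1$, then $B$ is a single update and $\eta_1\|B\|\le1$. If $l>1$, the segment consists of two level-$(l-1)$ tracks. By (4) at time $j$,

$$
\|B\|\le\frac{2\kappa_0+1/12}{\eta_{l-1}}+1\le\frac{\kappa}{\eta_{l-1}}=\frac1{\eta_l}.
$$

The sketch of the segment is accurate, by Lemma A.1 and (4) at the time the segment began. Lemma 5.1 therefore applies to the updates in $B$. Adding its conclusion to (2) at the beginning of the segment proves (2) for this track at time $j+1$. The other level-$l$ tracks are unchanged, which completes the induction.

**Regret.** We may assume $\tau\le n$, since $\mathcal W(\tau)=\mathcal W(n)$ for larger $\tau$. Fix $W=PQ^\top\in\mathcal W(\tau)$ and note that $|\langle W,Z_t\rangle|\le1$.

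A round without an update has $\sigma_t=0$ or $\hat y_t=\sigma_t$, so it contributes at most zero. In a round with an update, $\sigma_t\hat y_t\ge\sigma_ts_t$. It is thus enough to bound the sum of $\sigma_i(\langle W,Z_i\rangle-s_i)$ over the updates.

Consider an epoch with $j$ updates up to round $T$, and let $A$ be their sum. The epoch lies in one level-$h$ block, so (4) gives $\|A\|\le\kappa/\eta_h=24\kappa^h\sqrt\Delta$. Form a matrix $Y$ with $N$ rows by giving each copy that has been current the corresponding row of $P$ or $Q$, and each unused spare a zero row. Then $\|Y\|_F^2\le\tau+4j/\Delta$, and

$$
\sum_{i\le j}\sigma_i\langle W,Z_i\rangle=\tfrac12\langle A,YY^\top\rangle\le12\kappa^h\sqrt\Delta\,(\tau+4j/\Delta).
$$

With (3), the epoch contributes at most $13\kappa^h\sqrt\Delta\,\tau+48\kappa^hj/\sqrt\Delta$.

Let $S\le\sum_{t\le T}|\sigma_t|$ be the total number of updates. There are at most $1+S/(n\Delta)$ epochs. Using $\tau\le n$, the regret is at most

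$$
13\kappa^h\sqrt\Delta\,\tau+61\kappa^hS/\sqrt\Delta=793\,\kappa^{2h}\tau/\epsilon+\epsilon S .
$$

**Running time.** We store the map to current copies, the loads, and the rows of $U_l$ and $V_l-U_l$ in balanced search trees. An access costs $O(\log N)$, and a reset costs $O(1)$. Computing the score and updating the matrices $V_l$ takes $O(hkd\log N)$ time.

A level-$l$ track matrix is stored as a list of $O(kb^l)$ entries. On coordinates that the track has not touched, $\psi(M/2)$ is the identity, so these rows of the sketch are scaled Gaussian rows and are drawn when first needed. This covers the first two segments of each block entirely.

On the touched coordinates, Horner's rule computes the sketch in time $O(kb^ld\kappa\log N)$. We spread this work over the $b^{l-1}$ updates of the preceding segment, which belongs to the other track. Each round then takes time $O(hkbd\kappa\log N)$. Substituting $b=O(\kappa^2(n/\epsilon^2)^{1/h})$ and the value of $d$, and bounding the epoch number by $t$, gives the stated time. ∎

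### A.2 Proof of Theorem 3.4

Write $\pi(u)$ for the parent of $u$ in a rooted tree. Sums involving $\pi$ omit the root. The next lemma is proved in Appendix C.

**Lemma A.2.** *Consider a connected weighted graph with at most $n$ vertices, Laplacian $\mathsf L$ and resistance diameter $R$. In expected time $O(n^3)$ one can construct a rooted tree on its vertices, of depth at most $\log_2n$, such that every real vector $f$ satisfies*

$$
\sum_u(f_u-f_{\pi(u)})^2\le(4+\log 2n)(\log_2n)\,R\;f^\top\mathsf Lf .
$$

*Proof of Theorem 3.4.* **Learning on trees.** Take any trees of depth at most $\log_2n$ on the rows and columns, and let $m=\lfloor\log_2n\rfloor+1$. Let $x_i$ be $1/m$ times the indicator vector of the vertices on the path from the root to row $i$. Define $x'_j$ for columns in the same way. Then $Z_t=x_{i_t}x_{j_t}'^\top$ satisfies Assumption 3.1 with $k=m^2$.

Given an embedding, let $P$ have row $p_u/2$ at the root $u$ and row $(p_u-p_{\pi(u)})/2$ at every other vertex $u$. Define $Q$ likewise. These rows have norm at most one, and telescoping gives $\langle PQ^\top,Z_t\rangle=f_t/(4m^2)$, where $f_t=\langle p_{i_t},q_{j_t}\rangle$. Moreover $PQ^\top\in\mathcal W(\tau(p,q))$ for

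$$
\tau(p,q)=1+\sum_u\|p_u-p_{\pi(u)}\|^2+\sum_v\|q_v-q_{\pi(v)}\|^2 .
$$

For $\alpha\in[1/(2n),1]$, run Algorithm 1 with accuracy $\alpha/(4m^2)$ and put $\hat f_t=4m^2\hat y_t$. By Theorem 3.3, with probability at least $1-\delta$, all $T$ and all embeddings satisfy

$$
\sum_{t\le T}\sigma_t(f_t-\hat f_t)\le\alpha\sum_{t\le T}|\sigma_t|+K'\tau(p,q)/\alpha . \tag{5}
$$

Here $K'=(\log n)^{O(h)}$, and round $t$ takes time at most $K'\alpha^{-2}n^{3/h}\log(2t/\delta)$.

**Counting mistakes.** Take $\alpha=\gamma/2$ and predict the sign of $\hat f_t$, breaking ties arbitrarily. Send $\sigma_t=y_t$ after a mistake and $\sigma_t=0$ otherwise, so that $\sigma_t\hat f_t\le0$. Let $S$ be the number of mistakes and let $\mathcal H$ be the hinge sum in the theorem. Since $y_tf_t\ge\gamma-\gamma(1-y_tf_t/\gamma)_+$, inequality (5) gives $\gamma(S-\mathcal H)\le\gamma S/2+2K'\tau(p,q)/\gamma$. Hence

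$$
S\le2\mathcal H+4K'\tau(p,q)/\gamma^2 . \tag{6}
$$

Finally, use the trees of Lemma A.2. Applying the lemma to each coordinate of the embedding gives $\tau(p,q)=O(\mathcal D(p,q)\log^2n)$. ∎

### A.3 Proof of Theorem 3.5

*Proof.* Suppose such a learner exists, and take an OMv instance of size $\nu$. Let $s=\lceil\nu^{1/(2C)}\rceil$ and $r=\lceil s^{c/(C+6)}\rceil$. Cut the matrix into $s\times r$ blocks and the vector sequence into batches of $s$, padding with zeros. Call a pair of a block and a batch a *run*. There are $O(\nu^3/(s^2r))$ runs. We compute the integer products of each run online in expected time $s^{2+o(1)}r^{1-c}$.

**The learning problem.** Let the block have rows $a_1,\dots,a_s\in\{0,1\}^r$, and let $v_1,\dots,v_s\in\{0,1\}^r$ be the corresponding parts of the vectors. Create a row for each $(i,z)\in[s]\times[r]$ and a column for each $j\in[s]$, so that $n=sr+s$. The label is the sign of $\langle a_i,v_j\rangle-z+1/2$. The vectors

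$$
p_{(i,z)}=\frac{\big(a_i,\ (z-1/2)/\sqrt r\big)}{\sqrt{2r}},\qquad q_j=\frac{(v_j,\ -\sqrt r)}{\sqrt{2r}}
$$

lie in the unit ball and realize these labels with margin $\gamma=1/(4r)$.

The learner's preprocessing costs $O(n^C)=O(\nu)$ and is done once. Each run keeps its changes to the resulting memory in a separate search tree. This has logarithmic overhead and allows operations to be undone.

**Estimating a product.** When $v_j$ arrives, present $w=\lceil s/r\rceil$ independent uniformly random entries of column $j$, computing each label in time $O(r)$. Pause just before one of these $w$ rounds, chosen uniformly. During the pause, estimate each $\langle a_i,v_j\rangle$ by binary search over $z$, asking for predictions from the paused state and undoing each query.

Let $\mu_j$ be the expected number of mistakes in the $w$ rounds. From the paused state, the prediction for a uniformly random row is wrong with probability $\mu_j/w$. Each of the $sr$ rows is queried at most once during the pause. The expected number of wrong estimates is therefore at most $sr\mu_j/w\le r^2\mu_j$.

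**Correcting the estimates.** We use the check of Freivalds (1977). Divide $[s]$ into groups of $r$ indices, the last possibly smaller. At the start of the run, draw independent uniform integers $\zeta_i\in[\nu^4]$ and store $\sum_i\zeta_ia_i$ for each group. Compare its inner product with $v_j$ to the same combination of the estimates, at cost $O(r)$ per group. If they differ, recompute the group in time $O(r^2)$.

The estimates are independent of the $\zeta_i$, so an incorrect group passes with probability at most $\nu^{-4}$. There are $O(\nu^3)$ checks, so all outputs are correct with probability $1-O(1/\nu)$.

**Total time.** The labeled sequence is independent of the learner's random draws, so $\sum_j\mu_j\le n^{2-c}(4r)^C=O(s^{2-c}r^{C+2})$. The corrections in a run take expected time $O(r^4\sum_j\mu_j)=O(s^2)$. Labels and checks also cost $O(s^2)$. The $O(s^2\log r)$ calls to the learner cost $s^{2+o(1)}r^{1-c}$.

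Over all runs, the expected time is $\nu^{3+o(1)}r^{-c}=\nu^{3-\Omega(1)}$. Stopping at ten times this bound leaves error probability below $1/3$ for large $\nu$, which contradicts the conjecture. ∎

## B Proof of Results in Section 4

### B.1 Proof of Proposition 4.1

We use the random linearization of Herbster et al. (2008) and Cesa-Bianchi et al. (2013), as Gentile et al. (2013) do.

*Proof.* Draw a spanning tree with probability proportional to the product of its edge weights. Let $\Psi$ count its edges between different classes. By Kirchhoff's theorem, an edge $e$ is present with probability $w_eR_{\mathrm{eff}}(e)$, so $\mathbb E\Psi=\varphi$.

List the vertices in depth-first preorder. The tree paths between consecutive vertices use each edge at most twice, so the class changes at most $2\Psi$ times along the list.

Build a balanced binary search tree on the list. The edges at any one depth span intervals with disjoint interiors. An edge joining different classes spans at least one class change. Hence at most $2\Psi\log_2n$ edges of the search tree join different classes. We use this tree for both rows and columns.

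If $\chi(i)$ is the class of $i$, set $p_i=(\sqrt2e_{\chi(i)},1)/\sqrt3$ and $q_j=(\sqrt2e_{\chi(j)},-1)/\sqrt3$, as in Herbster et al. (2020). This embedding has margin $1/3$ and $\tau(p,q)=O(1+\Psi\log n)$. The claim follows from (6). ∎

### B.2 Proof of Proposition 4.2

*Proof.* We apply (5) with $\alpha=\epsilon/\beta$ and the trees of Lemma A.2, for which $\tau(p,q)=O(\mathcal D(p,q)\log^2n)$.

(a) Predict $z_t=\mathrm{clip}(\beta\hat f_t)$. Send $\sigma_t=0$ if $y_t\beta\hat f_t>1$, and $\sigma_t=y_t$ otherwise. In the first case the learner has zero loss, and in the second case $y_tz_t\ge y_t\beta\hat f_t$. In both cases,

$$
|y_t-z_t|-|y_t-\beta f_t|=y_t(\beta f_t-z_t)\le\beta\sigma_t(f_t-\hat f_t).
$$

Summing and using (5) proves (a).

(b) Use confidence parameter $1/T$ and predict $z_t=\beta\hat f_t$. Send $\sigma_t=y_t$ with probability $g_t=-\ell'(y_tz_t)\in(0,1)$, and $\sigma_t=0$ otherwise. Since $|f_t-\hat f_t|\le5m^2$, taking expectations in (5) and accounting for its failure event gives

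$$
\mathbb E\sum_tg_ty_t(f_t-\hat f_t)\le\alpha\,\mathbb E\sum_tg_t+K'\tau/\alpha+5m^2,
$$

where $\tau=O(\mathcal D(p,q)\log^2n)$. By convexity, $\ell(y_tz_t)-\ell(y_t\beta f_t)\le\beta g_ty_t(f_t-\hat f_t)$.

We now absorb the term in $g_t$ into the loss through $-\ell'\le\ell$, as Chen et al. (2021) do for a linearization error. This yields

$$
(1-\epsilon)\,\mathbb E\sum_t\ell(y_tz_t)\le\mathbb E\sum_t\ell(y_t\beta f_t)+K'\beta^2\tau/\epsilon+5\beta m^2 .
$$

The claim follows from $1/(1-\epsilon)\le1+2\epsilon$. ∎

## C Proof of Technical Lemmas

### C.1 Proof of Lemma 5.1

*Proof.* Write $X=\exp(M)$, $B=B_j$ and $\omega=\langle X,E\rangle\ge0$. Note that $\Lambda(B)\preceq E$.

We use the Golden–Thompson inequality $\mathrm{tr}\,e^{M+M'}\le\mathrm{tr}(e^Me^{M'})$ and the bound $e^y\le1+y+y^2$ for $y\le1$. The latter applies because $\eta(B-\theta E)\preceq I$. Also,

$$
(B-\theta E)^2\preceq2B^2+2\theta^2E^2\preceq2B^2+2E .
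$$

The left-hand side of the lemma is therefore at most

$$
\eta\big[\langle X,B\rangle+2\eta\langle X,B^2\rangle-(\theta-2\eta)\omega\big]. \tag{7}
$$

**The first-order term.** By (1), $|a^\top(UU^\top-X)a|\le3\rho|a|_X^2$ for all $a$. Apply this to $a=e_u\pm e_v$ with $u\ne v$, for which $|a|_X^2\le2(X_{uu}+X_{vv})$. Polarization gives $|(UU^\top-X)_{uv}|\le3\rho(X_{uu}+X_{vv})$. Consequently,

$$
\langle X,B\rangle\le\sum_i\langle U,G_iU\rangle+6\rho\,\omega . \tag{8}
$$

**The second-order term.** If $G$ is symmetric and $\Lambda(G)\preceq aI$, Cauchy–Schwarz gives

$$
\sum_v|Ge_v|_X^2\le a\sum_{u,v}|G_{uv}|X_{uu}=a\langle X,\Lambda(G)\rangle . \tag{9}
$$

Applying (1) to the columns of $B$ and then using (9), we obtain

$$
\langle X,B^2\rangle=\sum_v\|X^{1/2}Be_v\|^2\le2\|BU\|_F^2+2\rho^2\Delta\,\omega . \tag{10}
$$

In the same way, $\|G_iU\|_F^2\le(1+\rho)^2\sum_v|G_ie_v|_X^2\le2\langle X,\Lambda(G_i)\rangle$. Expanding the square then gives

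$$
\|BU\|_F^2\le2\sum_i\langle B_{i-1}U,G_iU\rangle+2\omega . \tag{11}
$$

Substituting (8), (10) and (11) bounds (7) by

$$
\eta\sum_i\langle U+8\eta B_{i-1}U,G_iU\rangle+\eta\big(6\rho+10\eta+4\eta\rho^2\Delta-\theta\big)\omega .
$$

Since $6\rho=\theta/2$ and $4\rho^2\Delta\le1$, the expression in parentheses is at most $11\eta-\theta/2\le0$. ∎

### C.2 Proof of Lemma A.1

We use the matrix deviation inequality of Liaw et al. (2017). Let $\Xi\in\mathbb R^{N\times d}$ be standard Gaussian, and let $\Omega$ be a symmetric subset of the unit ball of $\mathbb R^N$ with Gaussian width $w(\Omega)$. For an absolute constant $C$ and every $z\ge0$, with probability at least $1-2e^{-z^2}$,

$$
\sup_{x\in\Omega}\big|\,d^{-1/2}\|\Xi^\top x\|-\|x\|\,\big|\le C\,(w(\Omega)+z)/\sqrt d .
$$

*Proof.* Fix a sketch in epoch $r$, and condition on the history up to the moment its matrix $M$ is determined. The matrix $\Xi$ is independent of this history. We may regard it as drawn in full at that moment, with its rows revealed as they are needed.

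Let $J=\psi(M/2)$, and let $\Omega$ be the convex hull of the vectors $\pm Je_u/\|Je_u\|$ over the nonzero columns of $J$. Then $w(\Omega)\le\sqrt{2\log2N}$. Take $z^2=\log(4r^2hH/\delta)$. By homogeneity and the choice of $d$, with probability at least $1-\delta/(2r^2hH)$,

$$
\big|\,\|U^\top a\|-\|Ja\|\,\big|\le\frac\rho4\sum_u|a_u|\,\|Je_u\|\qquad\text{for all }a. \tag{12}
$$

An epoch uses at most $hH$ sketches, and $\sum_r1/(2r^2)<1$. Hence (12) holds for all sketches with probability at least $1-\delta$.

Now suppose $\|M\|\le\kappa$, and put $X=\exp(M)$. Since $\log(1/\rho)=O(\kappa)$, the Taylor remainder gives $|\psi(y)-e^y|\le(\rho/4)e^y$ for $|y|\le\kappa$ when $C_1$ is large enough. In an eigenbasis of $M$ this implies

$$
\big|\,\|Ja\|-\|X^{1/2}a\|\,\big|\le\frac\rho4\|X^{1/2}a\|\le\frac\rho4|a|_X,\qquad\|Je_u\|\le2\sqrt{X_{uu}} .
$$

Together with (12), this proves (1). ∎

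### C.3 Proof of Lemma A.2

The construction combines edge sampling, as in Spielman and Srivastava (2011), with a chain of Schur complements, as in Kyng et al. (2016).

We use the following matrix Chernoff bound (Tropp, 2012, Section 5). If $0\preceq Y_v\preceq I$ are independent random matrices of dimension at most $n$ and $\sum_v\mathbb EY_v\preceq\mu I$, then

$$
\mathbb P\Big(\Big\|\sum_vY_v\Big\|\ge z\Big)\le n\exp\big((e-1)\mu-z\big).
$$

*Proof.* For a vertex set $S$ with $|S|\ge2$, let $\mathsf L_S$ be the Schur complement of $\mathsf L$ onto $S$. It is the Laplacian of a connected weighted graph on $S$, and $f^\top\mathsf L_Sf$ is the minimum energy of an extension of $f$ to all vertices. The variational formula for effective resistance therefore gives

$$
(f_u-f_v)^2\le R\,f^\top\mathsf L_Sf\qquad\text{for all }u,v\in S\text{ and }f\in\mathbb R^S. \tag{13}
$$

Taking $f=e_v$ shows that every weighted degree in this graph is at least $1/R$.

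**Sampling edges.** Independently for each $v\in S$, choose a neighbor $u$ with probability proportional to the edge weight, and set $\xi_v=e_v-e_u$. An edge of weight $w$ is chosen by each of its endpoints with probability at most $Rw$. Thus $\sum_v\mathbb E\,\xi_v\xi_v^\top\preceq2R\,\mathsf L_S$. By (13), we also have $\xi_v\xi_v^\top\preceq R\,\mathsf L_S$.

Normalize by $(R\mathsf L_S)^{-1/2}$ on the orthogonal complement of $\mathbf 1$, and apply the Chernoff bound with $\mu=2$. With probability at least $1/2$,

$$
\sum_{v\in S}\xi_v\xi_v^\top\preceq(4+\log2n)\,R\,\mathsf L_S . \tag{14}
$$

We test (14) and resample until it holds.

**Halving the vertex set.** The chosen edges leave no vertex of $S$ isolated. Take a spanning tree of each of their components, color it properly with two colors, and keep a smallest color class. The kept vertices form a nonempty set $S'$ with $|S'|\le|S|/2$.

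Every vertex $u\in S\setminus S'$ has a tree neighbor in $S'$, which we make its parent $\pi(u)$. These parent edges are distinct chosen edges. By (14) and the minimality property of the Schur complement, every $f$ on the full vertex set satisfies

$$
\sum_{u\in S\setminus S'}(f_u-f_{\pi(u)})^2\le(4+\log2n)\,R\,f^\top\mathsf Lf .
$$

Start with all vertices and repeat with $S'$ in place of $S$ until one vertex remains, which becomes the root. There are at most $\log_2n$ stages. This bounds the depth, and summing the last display over the stages proves the inequality. A stage, including the computation of $\mathsf L_{S'}$ from $\mathsf L_S$, takes expected time $O(|S|^3)$. The total expected time is therefore $O(n^3)$. ∎
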